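\documentclass[final]{siamltex1213}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}

\title{A sharp oversampling threshold for the inverse nonuniform Fourier transform with one sample per cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide the $d$-dimensional torus into $M^d$ equal closed cubes and take one sample anywhere in each cube. We prove that the nonuniform discrete Fourier transform with frequencies $\{0,\ldots,N-1\}^d$ has full column rank for every such choice of samples if and only if $M>(d+1)(N-1)$. Beurling's density theorem requires $M>2d(N-1)$. Our key observation is that above the threshold a nonzero trigonometric polynomial cannot vanish in the cell around its largest grid value. The resulting maximum-norm sampling inequality has a constant that depends only on the relative distance to the threshold. When that distance and $d$ are fixed, the condition number is bounded independently of $N$, so the conjugate gradient method gives a quasi-optimal inverse transform. For samples displaced by at most $\gamma$ grid spacings in each coordinate, we find the critical oversampling ratio exactly when $2\gamma$ is an integer, and to within $1+1/(4\gamma)$ otherwise.
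\end{abstract}

\section{Introduction}
Recovering Fourier coefficients from nonequispaced samples is a basic task in signal processing, medical imaging, and scattered data approximation. It is usually done by combining a nonuniform fast Fourier transform (NUFFT) with the conjugate gradient method (CG)~\cite{FGS,RT}. The cost and accuracy of this inverse transform depend on a condition number. In two or more dimensions even unique solvability is delicate, because a trigonometric polynomial can vanish on a hypersurface. In this paper, we find exactly how fine a grid must be for one sample per cell to guarantee stable recovery.

Let $d,M\geq1$ and $N\geq2$ be integers. Given coefficients $\underline{c}$, the nonuniform discrete Fourier transform (NUDFT) of type~II evaluates
\begin{equation}
p(x)=\sum_{k\in\{0,\ldots,N-1\}^d}c_ke^{-2\pi i k\cdot x}
\label{eq:p}
\end{equation}
at a set of samples. We say that the samples form a {\em $\gamma$-perturbed grid} if
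\begin{equation}
\left\|x_j-\frac{j}{M}\right\|_\infty\leq\frac{\gamma}{M},\qquad j\in\{0,\ldots,M-1\}^d.
\label{eq:grid}
\end{equation}
No tensor product structure is assumed. The NUDFT matrix is the $M^d\times N^d$ matrix with entries $\tilde F_{jk}=e^{-2\pi ik\cdot x_j}$. We write $\kappa_2(\tilde F)$ for the ratio of its largest and smallest singular values, and we call $M/(N-1)$ the {\em oversampling ratio}.

The case $\gamma=1/2$ is the one of main interest. The cubes in~\eqref{eq:grid} then tile the torus, and each sample may lie anywhere in its cell. This is the geometry behind the NUFFT of Ruiz-Antol\'in and Townsend~\cite{RT}, which assigns every sample to its nearest grid point. Their forward transform works for any samples, while their inverse transform is one-dimensional and comes without a bound on the number of iterations. We ask when the assignment itself certifies that the transform can be inverted.

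To state the answer, define
\begin{equation}
\sigma_*=\begin{cases}2d\gamma+1,&\text{if $2\gamma$ is an integer},\\[2pt] 2d\gamma+1+\dfrac{1}{4\gamma},&\text{otherwise}.\end{cases}
\label{eq:sigma}
\end{equation}

\begin{theorem}\label{thm:main}
Let $d,M\geq1$, $N\geq2$, and $\gamma>0$.
\begin{itemize}
\item[{\rm(a)}] Suppose that $\eta=1-\sigma_*(N-1)/M$ is positive. Then, for every $\gamma$-perturbed grid and every $p$ of the form~\eqref{eq:p},
\begin{equation}
\max_{x\in\R^d}|p(x)|\leq\frac{36}{\eta}\max_j|p(x_j)|,\qquad
\kappa_2(\tilde F)\leq\frac{360}{\eta}\left(\frac{2\sigma_*}{\eta}\right)^{d/2}.
\label{eq:main}
\end{equation}
\item[{\rm(b)}] If $M\leq(\lfloor2d\gamma\rfloor+1)(N-1)$, then there is a $\gamma$-perturbed grid for which $\tilde F$ does not have full column rank.
\end{itemize}
In particular, $\tilde F$ has full column rank for every choice of one sample per closed cell if and only if $M>(d+1)(N-1)$.
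\end{theorem}

Parts (a) and (b) are complementary for all $d$, $M$, and $N$ whenever $2\gamma$ is an integer. For other $\gamma$ we do not determine the critical ratio. There, the two parts locate it in an interval of length less than $1+1/(4\gamma)$, whatever the dimension.

Earlier guarantees are of three kinds.
\begin{itemize}
\item {\bf Density conditions:} Suppose that every point of $\R^d$ is within $\ell^1$-distance $r$ of a set $\Lambda$. Beurling's theorem, in the form given by Olevskii and Ulanovskii, says that a bounded function with spectrum in $[-\rho,\rho]^d$ satisfies $\sup|f|\leq\sec(\rho r)\sup_\Lambda|f|$ if $\rho r<\pi/2$, and that $\pi/2$ cannot be increased~\cite{Beurling,OU}. Weighted frame versions, with applications to jittered grids, are in~\cite{AGH,AGR}. For~\eqref{eq:grid} this gives the sufficient ratio $(2\gamma+1)d$. When $\gamma=1/2$, the ratio is $2d$, and this is the best earlier guarantee that we know of. A better estimate of $r$ is not available, since every cell can place its sample at its farthest corner from a fixed vertex.

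\item {\bf Perturbation arguments:} Expanding in powers of the displacements, as in Duffin and Eachus~\cite{DE} and Bailey~\cite{Bailey1}, gives the sufficient ratio $\pi d\gamma/\log2$. This is about $2.27d$ for $\gamma=1/2$. The refinement of Sun and Zhou~\cite{SZ} has the same behavior for large $d$~\cite{Bailey2}. These bounds remain better than~\eqref{eq:sigma} when $\gamma$ is very small.

\item {\bf One-dimensional results:} For $d=1$, Yu and Townsend~\cite{YT} bound the condition number when $M=N$ and $\gamma<1/4$, and show that slight oversampling suffices when $\gamma<1/2$. Chen, Lin, and Zhang~\cite{CLZ} find the worst-case growth of the inverse, up to a logarithm, when $M=N$ and $1/4\leq\gamma<1/2$.
\end{itemize}

For $d=1$ our threshold at $\gamma=1/2$ agrees with Beurling's. For every $d\geq2$ it is smaller, and it lowers the number of samples needed for a guarantee by a factor of at least $2^d/e$ as $N\to\infty$ (see Table~\ref{tab:ratios}).

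\begin{table}
\centering
\begin{tabular}{lcccc}
\toprule
&$d=1$&$d=2$&$d=3$&general $d$\\
\midrule
Beurling's theorem&$2$&$16$&$216$&$(2d)^d$\\
Theorem~\ref{thm:main} (sharp)&$2$&$9$&$64$&$(d+1)^d$\\
\bottomrule
\end{tabular}
\caption{The number of cells per Fourier coefficient, as $N\to\infty$, above which one arbitrary sample per cell guarantees stable recovery.}
\label{tab:ratios}
\end{table}

Beurling's argument starts at a point where $|p|$ is largest and shows that $p$ has no zero in an $\ell^1$-ball around it. That point may be a vertex of the cells, which accounts for the factor $2d$. We start instead at the {\em grid point} where $|p|$ is largest. This point is the center of a cell, and the gradient there is small although it need not vanish. A short argument then gives the sufficient ratio $d+3/2$. To reach $d+1$ we construct an interpolation formula with positive weights along the diagonal of the grid.

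In Section~\ref{sec:local}, we bound a bandlimited function from below near its largest grid value, first for any $\gamma$ and then sharply for $\gamma=1/2$. Section~\ref{sec:sampling} deduces Theorem~\ref{thm:main} and its analogue for Fourier frames. Section~\ref{sec:inverse} describes the resulting inverse transform. The interpolation formula is derived in Appendix~\ref{sec:appendix}.

\section{A bandlimited function near its largest grid value}\label{sec:local}
In this section the grid is rescaled to be $\Z^d$. Let $\B_\rho^d$ be the Bernstein space of bounded continuous functions on $\R^d$ whose distributional spectrum lies in $[-\rho,\rho]^d$. It contains every finite sum of exponentials $e^{i\xi\cdot x}$ with $\|\xi\|_\infty\leq\rho$.

We use the following standard facts. Functions in $\B_\rho^d$ are entire and have bounded derivatives on $\R^d$. The space is closed under taking real parts. If $f\in\B_\rho^d$, then $t\mapsto f(x+tv)$ belongs to $\B^1_{\rho\|v\|_1}$. Finally, a uniformly bounded sequence in $\B_\rho^d$ has a subsequence that converges locally uniformly to a function in $\B_\rho^d$.

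\subsection{Two classical interpolation formulas}
The first formula is Boas's extension of the interpolation formula of M.~Riesz~\cite[Chap.~11]{Boas}. For $g\in\B^1_\rho$ and real $x$ and $a$,
\begin{equation}
g(x)\cos\rho a+\frac{g'(x)}{\rho}\sin\rho a=\sum_{k\in\Z}(-1)^kw_k\,g\!\left(x+a+\frac{k\pi}{\rho}\right),\qquad w_k=\frac{\sin^2\rho a}{(\rho a+k\pi)^2}.
\label{eq:boas}
\end{equation}
The weights, defined by continuity where necessary, are nonnegative and sum to~$1$. The second is the Valiron--Tschakaloff formula~\cite[Chap.~XVI, \S7]{Zygmund}. For $h\in\B^1_1$,
\[
h(\theta)=h'(0)\sin\theta+h(0)\frac{\sin\theta}{\theta}+\sum_{k\neq0}(-1)^kh(k\pi)\frac{\theta\sin\theta}{k\pi(\theta-k\pi)}.
\]
When $0<\theta<\pi$, each fraction in the sum is negative. If $h$ is real and $|h|\leq K$, then applying the formula to $h(\theta)-K\cos\theta$ gives
\begin{equation}
h(\theta)\geq K\cos\theta+h'(0)\sin\theta-(K-h(0))\frac{\sin\theta}{\theta},\qquad0<\theta<\pi.
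\label{eq:valiron}
\end{equation}
The next lemma records two consequences of~\eqref{eq:boas}. The first is a classical inequality of Bernstein.

\begin{lemma}\label{lem:basic}
Let $0<\rho<\pi$, and let $f\in\B_\rho^d$ be real with $|f|\leq1$ on $\Z^d$. Then $|f|\leq\sec^d(\rho/2)$ on $\R^d$. If also $f(0)=1$, then $|\partial_\nu f(0)|\leq\rho\tan(\rho/2)$ for $1\leq\nu\leq d$.
\end{lemma}
\begin{proof}
Let $g\in\B^1_\rho$ be real with $S=\sup|g|>0$. Maximizing the left side of~\eqref{eq:boas} over $a$ gives $g^2+(g'/\rho)^2\leq S^2$. Hence $\arccos(\pm g/S)$ is Lipschitz with constant $\rho$. Every point is within $1/2$ of an integer, so $\sup_\Z|g|\geq S\cos(\rho/2)$. Applying this to one variable at a time proves the first claim. For the second, take $g(t)=f(te_\nu)$, which satisfies $1+(g'(0)/\rho)^2\leq\sec^2(\rho/2)$.
\end{proof}

To estimate powers of the secant we use
\begin{equation}
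\cos^dx\geq1-dx^2/2,\qquad |x|\leq\pi/2.
\label{eq:cos}
\end{equation}

\subsection{Perturbations of any size}
We first obtain an estimate for every $\gamma$ by restricting $f$ to a line through its largest grid value.

\begin{lemma}\label{lem:first}
Let $\gamma,\rho>0$ satisfy $\rho\,(2d\gamma+1+1/(4\gamma))\leq\pi$. If $f\in\B_\rho^d$ is real and $|f|\leq f(0)=1$ on $\Z^d$, then
\[
f(y)\geq\cos\left(\frac{\rho}{2}\Big(2d\gamma+1+\frac{1}{4\gamma}\Big)\right),\qquad y\in[-\gamma,\gamma]^d.
\]
\end{lemma}
\begin{proof}
Put $\beta=d\gamma\rho$, $\lambda=1+1/(4\gamma)$, $T=\tan(\rho/2)$, and $K=\sec^d(\rho/2)$. The hypothesis is that $\beta+\lambda\rho/2\leq\pi/2$. The function $h(\theta)=f(\theta y/\beta)$ belongs to $\B^1_1$. By Lemma~\ref{lem:basic}, $|h|\leq K$ and $|h'(0)|\leq T$.

Convexity of the tangent gives $\log\sec x=\int_0^x\tan u\,du\leq\frac12x\tan x$. Therefore
\[
K-1\leq K\log K\leq\frac{Kd\rho T}{4}=\frac{K\beta T}{4\gamma}.
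\]
Convexity also gives $\lambda T\leq\tan(\lambda\rho/2)$. From~\eqref{eq:valiron} and $K\geq1$ we obtain
\[
f(y)=h(\beta)\geq K(\cos\beta-\lambda T\sin\beta)\geq K\,\frac{\cos(\beta+\lambda\rho/2)}{\cos(\lambda\rho/2)}\geq\cos(\beta+\lambda\rho/2).
\]
\end{proof}

\subsection{Perturbations that fill a cell}
For $\gamma=1/2$, Lemma~\ref{lem:first} requires $\rho\leq\pi/(d+3/2)$. We cannot hope to go beyond $\tau=\pi/(d+1)$, because the function
\begin{equation}
\frac{\cos\big(\tau(x_1+\cdots+x_d+\tfrac12)\big)}{\cos(\tau/2)}
\label{eq:extremal}
\end{equation}
is bounded by $1$ on $\Z^d$, equals $1$ at the origin, and vanishes at $(\frac12,\ldots,\frac12)$. The loss in Lemma~\ref{lem:first} comes from interpolating at points off the grid, where $|f|$ may be as large as $K$. The following theorem removes this loss.

\begin{theorem}\label{thm:local}
Let $0\leq\eta<1$ and $\rho=(1-\eta)\pi/(d+1)$. If $f\in\B_\rho^d$ is real and $|f|\leq f(0)=1$ on $\Z^d$, then
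\[
f(y)\geq\frac{\eta}{24},\qquad y\in\left[-\tfrac12,\tfrac12\right]^d.
\]
\end{theorem}
\begin{proof}
Put $\tau=\pi/(d+1)$ and $\omega=d\tau=\pi-\tau$, and note that $f\in\B_\tau^d$. Let $y$ minimize $f$ over the cell. There are two cases.

{\em The minimum is at a corner.} After reflecting coordinates, we may assume that $y=(\frac12,\ldots,\frac12)$. Apply~\eqref{eq:boas} in the variable $x_\nu$, with $\tau$ in place of $\rho$, at a point $n\in\Z^d$ and with $a\in\Z$. Since $\pi/\tau=d+1$ is an integer, all the nodes lie on the grid. Hence
\begin{equation}
f(n)\cos\tau a+\frac{\partial_\nu f(n)}{\tau}\sin\tau a\leq1,\qquad n\in\Z^d,\quad a\in\Z,\quad1\leq\nu\leq d.
\label{eq:polygon}
\end{equation}
Let $g(t)=f(t,\ldots,t)$. Then $g\in\B^1_{\omega-\delta}$ with $\delta=\eta\omega$, and $g'/\omega$ is the average over $\nu$ of $\partial_\nu f/\tau$ on the diagonal. Define
\begin{equation}
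\begin{aligned}
U(t)&=1-g(t)\cos\omega t+\frac{g'(t)}{\omega}\sin\omega t,\\
V(t)&=1-g(t)\cos(\omega t+\tau)+\frac{g'(t)}{\omega}\sin(\omega t+\tau).
\end{aligned}
\label{eq:UV}
\end{equation}
For $t\in\Z$, average~\eqref{eq:polygon} over $\nu$ at $n=(t,\ldots,t)$, first with $a=-dt$ and then with $a=-dt-1$. This shows that $U(t)\geq0$ and $V(t)\geq0$ for all $t\in\Z$. For the function~\eqref{eq:extremal}, both $U$ and $V$ vanish identically.

Lemma~\ref{lem:formula} expresses $g(\frac12)$ as a combination of these nonnegative numbers with positive weights. Using part (i) of that lemma and then part (ii), we find that
\[
12\pi\cos(\tau/2)\,g(\tfrac12)\geq\frac23\sum_{t\neq0}\frac{U(t)}{t^2}\geq\frac13\sum_{t\neq0}U(t)\frac{1-\cos\delta t}{t^2}=\frac{\pi\delta}{3}.
\]
Since $\omega\geq\pi/2$, it follows that $f(y)=g(\frac12)\geq\delta/36\geq\pi\eta/72\geq\eta/24$.

{\em The minimum is not at a corner.} After permuting coordinates, we may write $y=(y',y_d)$ with $|y_d|<\frac12$. Then $\partial_df(y)=0$. Apply~\eqref{eq:boas} in the last variable, with $\tau$ in place of $\rho$ and $a=-y_d$, to get
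\begin{equation}
f(y)\cos\tau y_d=\sum_{k\in\Z}(-1)^kw_k\,f\big(y',k(d+1)\big),\qquad w_0=\frac{\sin^2\tau y_d}{(\tau y_d)^2}\geq1-\frac{\tau^2}{12}\geq0.79.
\label{eq:face}
\end{equation}
Each function $f(\cdot,k(d+1))$ is bounded by $1$ on $\Z^{d-1}$. By Lemma~\ref{lem:basic}, \eqref{eq:cos}, and $(d-1)/(d+1)^2\leq1/8$, it is bounded everywhere by
\[
\sec^{d-1}(\tau/2)\leq(1-\pi^2/64)^{-1}\leq6/5.
\]
The terms with $k\neq0$ in~\eqref{eq:face} therefore have total size at most $\frac65(1-w_0)\leq\tau^2/10$.

For the term $k=0$, Lemma~\ref{lem:first} in dimension $d-1$ with $\gamma=\frac12$ and the concavity of the cosine give
\[
f(y',0)\geq\cos\left((1-\eta)\Big(\frac\pi2-\frac\tau4\Big)\right)\geq(1-\eta)\sin\frac\tau4+\eta\geq0.24(1-\eta)\tau+\eta.
\]
When $d=1$ this holds as well, since the left side is $f(0)=1$. As $\tau\leq\pi/2$, we have both $\tau^2/10\leq0.16\tau$ and $\tau^2/10\leq0.25$. Thus
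\[
f(y)\cos\tau y_d\geq(1-\eta)(0.79\cdot0.24-0.16)\tau+\eta(0.79-0.25)\geq\eta/2.
\]
Since $0<\cos\tau y_d\leq1$, we conclude that $f(y)\geq\eta/2$.
\end{proof}

\section{Sampling inequalities and their sharpness}\label{sec:sampling}
We now pass from these local estimates to Theorem~\ref{thm:main}. Throughout, $\sigma_*$ is given by~\eqref{eq:sigma}.

\subsection{The maximum norm}
The first inequality holds for all functions in the Bernstein space.

\begin{theorem}\label{thm:bernstein}
Let $\gamma>0$, $0<\eta<1$, and $\rho=(1-\eta)\pi/\sigma_*$. If $\|y_n-n\|_\infty\leq\gamma$ for all $n\in\Z^d$, then
\[
\sup_{x\in\R^d}|f(x)|\leq\frac{36}{\eta}\sup_{n\in\Z^d}|f(y_n)|,\qquad f\in\B_\rho^d.
\]
\end{theorem}
\begin{proof}
Let $S=\sup_{\Z^d}|f|$. Lemma~\ref{lem:basic}, applied to real parts of multiples of $f$, gives $\sup|f|\leq S\sec^d(\rho/2)$. We may therefore assume that $S=1$. Choose $n_l\in\Z^d$ and unimodular numbers $\zeta_l$ with $\zeta_lf(n_l)\to1$. A subsequence of the functions ${\rm Re}(\zeta_lf(\cdot+n_l))$ converges locally uniformly to a real $f_\infty\in\B_\rho^d$ with $|f_\infty|\leq f_\infty(0)=1$ on $\Z^d$. It follows that
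\begin{equation}
\sup_n|f(y_n)|\geq\min_{[-\gamma,\gamma]^d}f_\infty.
\label{eq:limit}
\end{equation}

Suppose first that $m=2\gamma$ is an integer, so that $\sigma_*=md+1$. Let $J:\R^{md}\to\R^d$ add up the coordinates in each of $d$ blocks of length $m$. It maps $\Z^{md}$ onto $\Z^d$ and $[-\frac12,\frac12]^{md}$ onto $[-\gamma,\gamma]^d$, and $f_\infty\circ J\in\B_\rho^{md}$. Theorem~\ref{thm:local} in dimension $md$ shows that the minimum in~\eqref{eq:limit} is at least $\eta/24$. Since $\rho\leq\pi/(d+1)$, \eqref{eq:cos} gives $\sec^d(\rho/2)\leq(1-\pi^2/32)^{-1}\leq3/2$. This proves the claim.

For other $\gamma$, Lemma~\ref{lem:first} shows that the minimum is at least $\sin(\pi\eta/2)\geq\eta$. Here $\sigma_*\geq2d\gamma+1/(4\gamma)\geq\sqrt{2d}$, so $\sec^d(\rho/2)\leq(1-\pi^2/16)^{-1}\leq3$. The claim then holds with $3$ in place of $36$.
\end{proof}

Given $p$ as in~\eqref{eq:p}, we center its frequencies and rescale by setting
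\begin{equation}
f(x)=e^{\pi i(N-1)(x_1+\cdots+x_d)/M}\,p(x/M).
\label{eq:center}
\end{equation}
Then $f\in\B_\rho^d$ with $\rho=\pi(N-1)/M=(1-\eta)\pi/\sigma_*$. Applying Theorem~\ref{thm:bernstein} to the points $y_{j+Ml}=M(x_j+l)$, $l\in\Z^d$, proves the first inequality in~\eqref{eq:main}.

For $\gamma=1/2$, no bound that is independent of $d$ can improve on the order $1/\eta$ in Theorem~\ref{thm:bernstein}. Indeed, every unit cell contains a point where $|\cos\rho(x_1+\cdots+x_d)|\leq\cos(d\rho/2)$, and the right side tends to $\sin(\pi\eta/2)$ as $d\to\infty$.

\subsection{The condition number}
We claim that, under the hypothesis of Theorem~\ref{thm:main}(a),
\begin{equation}
\frac{\eta}{72}\left(\frac{\eta}{2\sigma_*}\right)^{d/2}\|\underline c\|_2\leq M^{-d/2}\|\tilde F\underline c\|_2\leq5\|\underline c\|_2.
\label{eq:l2}
\end{equation}
This gives the second inequality in~\eqref{eq:main}.

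For the lower bound we localize $p$, following the passage from Bernstein to Paley--Wiener spaces in~\cite{OU}. Let
\[
L=1+\left\lfloor\frac{\eta M}{2\sigma_*}\right\rfloor,\qquad D(x)=L^{-d}\sum_{k\in\{0,\ldots,L-1\}^d}e^{-2\pi ik\cdot x}.
\]
Then $D(0)=1$ and $\int_{[0,1]^d}|D|^2=L^{-d}$. For each $z\in\R^d$, the product $p(x)D(x-z)$ has the form~\eqref{eq:p} with $N+L-1$ in place of $N$, and $\sigma_*(N+L-2)\leq(1-\eta/2)M$. The first inequality in~\eqref{eq:main} therefore gives
\[
|p(z)|^2\leq\left(\frac{72}{\eta}\right)^2\sum_j|p(x_j)|^2|D(x_j-z)|^2.
\]
Integrating over $z\in[0,1]^d$ yields $\|\underline c\|_2^2\leq(72/\eta)^2L^{-d}\|\tilde F\underline c\|_2^2$. Since $L\geq\eta M/(2\sigma_*)$, the lower bound follows.

For the upper bound we use the Taylor expansion argument of~\cite{DE}. With $f$ as in~\eqref{eq:center},
\[
|p(x_j)|=|f(Mx_j)|\leq\sum_\alpha\frac{\gamma^{|\alpha|}}{\alpha!}|\partial^\alpha f(j)|,
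\]
where the sum is over multi-indices. Since $M\geq N$, discrete orthogonality shows that the vector $(\partial^\alpha f(j))_j$ has norm at most $\rho^{|\alpha|}M^{d/2}\|\underline c\|_2$. Hence $\|\tilde F\underline c\|_2\leq e^{d\gamma\rho}M^{d/2}\|\underline c\|_2$, and $e^{d\gamma\rho}\leq e^{\pi/2}<5$. This completes the proof of Theorem~\ref{thm:main}(a).

\subsection{Rank-deficient transforms}\label{sec:singular}
We next prove Theorem~\ref{thm:main}(b). Put $q=\lfloor2d\gamma\rfloor+1$, suppose that $M\leq q(N-1)$, and let
\[
p(x)=\prod_{l=0}^{N-2}\left(e^{-2\pi i(x_1+\cdots+x_d)}-e^{-2\pi i(lq-d\gamma)/M}\right).
\]
This is a nonzero polynomial of the form~\eqref{eq:p}. It vanishes whenever the quantity $M(x_1+\cdots+x_d)+d\gamma$ is congruent modulo $M$ to one of $0,q,\ldots,(N-2)q$. Because $M\leq q(N-1)$, any $q$ consecutive integers include one of these residues.

As $x$ ranges over the $j$th cube in~\eqref{eq:grid}, that quantity ranges over an interval of length $2d\gamma$ whose left endpoint is the integer $j_1+\cdots+j_d$. This interval contains $q$ consecutive integers, so the cube contains a zero of $p$. Taking it as $x_j$ gives $\tilde F\underline c=0$, as required.

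These samples may lie on the boundaries of their cubes, and some may coincide. Moving them slightly makes them distinct and interior while keeping $\|\tilde F\underline c\|_2$ as small as we please. The condition number is therefore also unbounded over distinct interior samples.

\subsection{Fourier frames}
The same threshold governs the continuous problem.

\begin{corollary}\label{cor:frames}
Let $\gamma>0$. If $0<\rho<\pi/\sigma_*$ and $\|y_n-n\|_\infty\leq\gamma$ for all $n\in\Z^d$, then $\{e^{iy_n\cdot\xi}\}_{n\in\Z^d}$ is a frame for $L^2([-\rho,\rho]^d)$. If $\rho>\pi/(\lfloor2d\gamma\rfloor+1)$, then some such system is incomplete.
\end{corollary}
\begin{proof}
Let $D_a(x)=\prod_\nu\sin(ax_\nu)/(ax_\nu)$, so that $D_a\in\B_a^d$ and $\int|D_a|^2=(\pi/a)^d$.

For the first claim, write $\rho=(1-\eta)\pi/\sigma_*$ and take $a=\eta\pi/(2\sigma_*)$. Given $f\in L^2\cap\B_\rho^d$, apply Theorem~\ref{thm:bernstein} with $\eta/2$ to $f(x)D_a(x-z)$ and integrate over $z$ as above. This gives
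\[
\|f\|_{L^2}^2\leq(72/\eta)^2(2\sigma_*/\eta)^d\sum_n|f(y_n)|^2.
\]
The Taylor expansion argument gives $\sum_n|f(y_n)|^2\leq25\|f\|_{L^2}^2$. By Plancherel's theorem, these are the frame inequalities.

For the second claim, let $q=\lfloor2d\gamma\rfloor+1$ and $a=\rho-\pi/q$. The nonzero function $D_a(x)\sin(\pi(x_1+\cdots+x_d+d\gamma)/q)$ lies in $L^2\cap\B_\rho^d$. As in Section~\ref{sec:singular}, it has a zero in every cube $n+[-\gamma,\gamma]^d$.
\end{proof}

\section{The inverse nonuniform fast Fourier transform}\label{sec:inverse}
In applications the samples are rarely given as a perturbed grid, and they may be heavily clustered. Theorem~\ref{thm:main} still applies after a simple weighting.

\subsection{Arbitrarily many samples per cell}
Let $z_1,\ldots,z_P$ be points of the torus, and let $\tilde F$ now denote their $P\times N^d$ NUDFT matrix. As in~\cite{RT}, assign each sample to a nearest point of the grid with spacing $1/M$. Let $W$ be the diagonal matrix whose $l$th entry is the reciprocal of the number of samples assigned to the same grid point as $z_l$.

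\begin{corollary}\label{cor:weights}
Suppose that every grid point is assigned at least one sample and that $\eta=1-(d+1)(N-1)/M>0$. Then
\[
\kappa_2(W^{1/2}\tilde F)\leq\frac{360}{\eta}\left(\frac{2d+2}{\eta}\right)^{d/2}.
\]
\end{corollary}
\begin{proof}
For each grid point, choose one of its samples uniformly at random. Each outcome is a $\frac12$-perturbed grid and satisfies~\eqref{eq:l2} with $\sigma_*=d+1$. The expectation of the sum of $|p|^2$ over the chosen samples is $\|W^{1/2}\tilde F\underline c\|_2^2$. Hence $W^{1/2}\tilde F$ satisfies~\eqref{eq:l2} too.
\end{proof}

\subsection{Algorithmic details}
Given values $\underline f$, we solve the weighted normal equations $\tilde F^*W\tilde F\underline c=\tilde F^*W\underline f$ by CG. This is the method of Feichtinger, Gr\"ochenig, and Strohmer~\cite{FGS}, with weights obtained by counting.
\begin{itemize}
\item {\bf Checking the samples:} One pass through the samples computes $W$ and detects empty cells. For fixed $d$, the hypothesis of Corollary~\ref{cor:weights} is checked in $\mathcal O(P)$ operations, without a Voronoi diagram.

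\item {\bf Cost:} The $(k,l)$ entry of $\tilde F^*W\tilde F$ depends only on $k-l$. Two adjoint NUFFTs supply these entries and the right-hand side, after which each iteration costs $\mathcal O(N^d\log N)$ operations. In exact arithmetic, CG reduces the error in the energy norm by a factor $\epsilon$ within $\lceil\frac12\kappa_2(W^{1/2}\tilde F)\log(2/\epsilon)\rceil$ iterations. Under the hypothesis of Corollary~\ref{cor:weights}, with $d$ and $\eta$ fixed, the iterations cost $\mathcal O(N^d\log N\log(2/\epsilon))$ operations in total.

\item {\bf Worst-case and typical samples:} The threshold concerns the worst placement of the samples, and a particular sample set may need much less oversampling. We do not claim that the dependence of the condition number bound on $d$ and $\eta$ is optimal.
\end{itemize}

\appendix
\section{A positive interpolation formula on the diagonal}\label{sec:appendix}
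Here we prove the identities used in the corner case of Theorem~\ref{thm:local}. The functions $U$ and $V$ in~\eqref{eq:UV} have frequencies up to $2\omega$, so a function of their bandwidth is not in general determined by its values on $\Z$. However, $2\omega<2\pi$, and this is enough to evaluate certain sums over $\Z$ in terms of conjugate functions. The conjugates of $U$ and $V$ turn out to be explicit in $g$ and $g'$.

\begin{lemma}\label{lem:formula}
Let $d\geq1$ be an integer, $\tau=\pi/(d+1)$, and $\omega=\pi-\tau$. Let $g\in\B_\omega^1$ satisfy $g(0)=1$, and define $U$ and $V$ by~\eqref{eq:UV}.
\begin{itemize}
\item[{\rm(i)}] There are summable weights $a_t\geq2/(3t^2)$ and $b_t>0$, depending only on $d$, such that
\[
12\pi\cos(\tau/2)\,g(\tfrac12)=\sum_{t\in\Z\setminus\{0\}}a_tU(t)+\sum_{t\in\Z}b_tV(t).
\]
\item[{\rm(ii)}] If $g\in\B^1_{\omega-\delta}$ with $0\leq\delta<\omega$, then
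\[
\sum_{t\in\Z\setminus\{0\}}U(t)\frac{1-\cos\delta t}{t^2}=\pi\delta.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For a bounded function $E$, define three absolutely convergent sums over the integers:
\[
S_1(E)=\sum_{t\neq0}\frac{E(t)}{t(t-\frac12)},\qquad S_2(E)=\sum_{t}\frac{E(t)}{(t-\frac12)^2},\qquad S_3(E)=\sum_{t\neq0}\frac{E(t)}{t^2}.
\]
For $|\mu|<2\pi$, the Fourier series of the square wave and the sawtooth give, with symmetric summation,
\[
\sum_t\frac{e^{i\mu(t-1/2)}}{t-\frac12}=i\pi\,{\rm sgn}\,\mu,\qquad\sum_{t\neq0}\frac{e^{i\mu t}}{t}=i(\pi\,{\rm sgn}\,\mu-\mu).
\]
Using partial fractions for $S_1$, and integrating in $\mu$ for $S_2$ and $S_3$, we find that
\begin{equation}
\begin{aligned}
S_1(e^{i\mu t})&=2\pi i\,{\rm sgn}(\mu)\,(e^{i\mu/2}-1)+4+2i\mu,\\
S_2(e^{i\mu t})&=(\pi^2-\pi|\mu|)e^{i\mu/2},\\
S_3(e^{i\mu t})&=\pi^2/3-\pi|\mu|+\mu^2/2.
\end{aligned}
\label{eq:series}
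\end{equation}
Let $E$ be a finite sum of such exponentials, and let $E^\sharp$ be obtained by multiplying each term $e^{i\mu t}$ by $i\,{\rm sgn}\,\mu$. Then~\eqref{eq:series} becomes
\begin{equation}
\begin{aligned}
S_1(E)&=2\pi\big(E^\sharp(\tfrac12)-E^\sharp(0)\big)+4E(0)+2E'(0),\\
S_2(E)&=\pi^2E(\tfrac12)+\pi(E^\sharp)'(\tfrac12),\\
S_3(E)&=\tfrac{\pi^2}{3}E(0)+\pi(E^\sharp)'(0)-\tfrac12E''(0).
\end{aligned}
\label{eq:sums}
\end{equation}

It suffices to prove the lemma when $g$ is a finite sum of exponentials with frequencies in $(-\omega,\omega)$, or in $(-\omega+\delta,\omega-\delta)$ for part (ii). Indeed, the Levitan polynomials of $g$~\cite{Boas}, slightly dilated and normalized at $0$, are uniformly bounded sums of this kind that converge locally uniformly to $g$. Their derivatives are also uniformly bounded and converge, so both identities pass to the limit by dominated convergence.

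{\em The conjugate functions.} For real $\phi$, let
\[
U_\phi(t)=1-g(t)\cos(\omega t+\phi)+\frac{g'(t)}{\omega}\sin(\omega t+\phi),
\]
so that $U=U_0$ and $V=U_\tau$. A term $e^{i\xi t}$ of $g$ contributes to $1-U_\phi$ the amount
\begin{equation}
\frac12\Big(1-\frac\xi\omega\Big)e^{i\phi}e^{i(\xi+\omega)t}+\frac12\Big(1+\frac\xi\omega\Big)e^{-i\phi}e^{i(\xi-\omega)t}.
\label{eq:split}
\end{equation}
The first frequency lies in $(0,2\pi)$ and the second lies in $(-2\pi,0)$. Hence~\eqref{eq:sums} applies to $U_\phi$, and
\[
U_\phi^\sharp(t)=\frac{\partial U_\phi}{\partial\phi}(t)=g(t)\sin(\omega t+\phi)+\frac{g'(t)}{\omega}\cos(\omega t+\phi).
\]
With $r=(g''+\omega^2g)/\omega$, differentiation in $t$ gives
\[
U_\phi'(t)=r(t)\sin(\omega t+\phi),\qquad(U_\phi^\sharp)'(t)=r(t)\cos(\omega t+\phi).
\]
In particular, $U(0)=U'(0)=0$ and $U''(0)=\omega r(0)$.

{\em The identity in part} (i). Write
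\[
c=\cos\tfrac\tau2,\quad s=\sin\tfrac\tau2,\quad T=\tan\tfrac\tau2,\quad G=g(\tfrac12),\quad u=\frac{g'(0)}{\omega},\quad v=\frac{g'(\frac12)}{\omega}.
\]
At $t=\frac12$, the angle $\omega t+\phi$ is $\frac\pi2-\frac\tau2$ for $U$ and $\frac\pi2+\frac\tau2$ for $V$. Therefore~\eqref{eq:sums} gives
\[
\begin{aligned}
S_1(U)&=2\pi(cG+sv-u),\\
S_1(V)&=2\pi(cG-sv-\sin\tau-u\cos\tau)+4V(0)+2r(0)\sin\tau,\\
S_2(U+V)&=2\pi^2(1+cv),\\
S_3(U)&=\tfrac12(\pi+\tau)\,r(0).
\end{aligned}
\]
In the third line, the two terms $\pm\pi s\,r(\frac12)$ have cancelled. Set
\[
A_2=\frac{2T}{\pi},\qquad A_3=\frac{8\sin\tau}{\pi+\tau}.
\]
These constants eliminate $v$ and $r(0)$ from the following combination:
\[
\begin{aligned}
4S_1(U)+2S_1(V)&-A_2S_2(U+V)-A_3S_3(U)\\
&=12\pi cG-4\pi\big[(2+\cos\tau)u+\sin\tau+T\big]+8V(0).
\end{aligned}
\]
Since $\sin\tau=T(1+\cos\tau)$, the bracket equals $(2+\cos\tau)(u+T)$. Moreover,
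\[
V(0)=1-\cos\tau+u\sin\tau=(u+T)\sin\tau,
\]
and the term $t=0$ of $S_2(U+V)$ is $4V(0)$. This proves the identity in (i), with
\[
a_t=\frac{4}{t(t-\frac12)}-\frac{A_2}{(t-\frac12)^2}-\frac{A_3}{t^2},\qquad
b_t=\frac{2}{t(t-\frac12)}-\frac{A_2}{(t-\frac12)^2},\qquad t\neq0,
\]
and $b_0=4\pi(2+\cos\tau)/\sin\tau-8-4A_2$.

{\em Positivity of the weights.} Since $\tau\leq\pi/2$, we have $A_2\leq2/\pi$ and $b_0\geq8\pi-8-8/\pi>0$. Also $A_3<1.7$. For $d=1$ it equals $16/(3\pi)$. For $d\geq2$ it is at most $3\sqrt3/\pi$, because $\sin\tau/(\pi+\tau)$ increases on $[0,\pi/3]$.

For a nonzero integer $t$, the ratio $\chi=t/(t-\frac12)$ lies in $[\frac23,2]$, and
\[
t^2b_t\geq2\chi\Big(1-\frac{\chi}{\pi}\Big)>0,\qquad t^2a_t\geq4\chi-\frac{2\chi^2}{\pi}-1.7.
\]
The last expression is concave in $\chi$. It exceeds $0.68$ at $\chi=\frac23$ and exceeds $3$ at $\chi=2$. Hence $a_t\geq2/(3t^2)$.

{\em Part} (ii). If $|\mu|+\delta<2\pi$, then the last line of~\eqref{eq:series} gives
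\[
S_3\big(e^{i\mu t}(1-\cos\delta t)\big)=\pi\max(\delta-|\mu|,0)-\delta^2/2.
\]
By~\eqref{eq:split}, $U$ has constant term $1$, and its other frequencies satisfy $\delta\leq|\mu|\leq2\omega-\delta$. The sum in (ii) therefore equals $\pi\delta-\frac12\delta^2U(0)=\pi\delta$.
\end{proof}

\end{document}
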